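# AN EXACT NONRESONANCE CRITERION FOR HYBRID STEEPEST DESCENT IN TRIPLE HIERARCHICAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the explicit scheme of Ceng and Wen for a triple hierarchical variational inequality whose lowest level consists of a convex minimization problem and a mixed equilibrium problem. The gradient step sizes may tend to the critical value $2/L$. For vanishing weights, we find a condition that is necessary and sufficient for strong convergence on all admissible problems with a linear error bound and for all resolvent parameters bounded away from zero. The iterates are not assumed to be bounded. The condition excludes resonance between the weights and slow rotations produced by the equilibrium constraint. Such resonance can destroy convergence in $\mathbf R^5$ even when the ratio of consecutive weights tends to one and their alternating series converges.

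*Mathematics Subject Classification*: 49J40, 47J25, 47H09, 65K15.

*Key words and phrases*: Triple hierarchical variational inequality, Hybrid steepest descent, Critical step size, Resonance.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the projection onto $C$. A mapping $A$ is $\nu$-inverse strongly monotone ($\nu$-ism), where $\nu>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$$
on its domain.

Let $f:C\to\mathbf R$ be convex and continuously differentiable, with $1/L$-ism gradient, and let $\Gamma$ be its set of minimizers. This is the property of $\nabla f$ used in [1]. By the Baillon–Haddad theorem, it holds if $f$ is convex on $H$ with $L$-Lipschitzian gradient. Given $\Theta:C\times C\to\mathbf R$ and $\varphi:C\to\mathbf R$, put
$$\mathrm{MEP}=\{x\in C:\Theta(x,y)+\varphi(y)-\varphi(x)\ge0\ \ \forall y\in C\},\qquad \Omega=\mathrm{MEP}\cap\Gamma .$$
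Let $F,S,V:H\to H$, with $S$ nonexpansive and $V$ a $\rho$-contraction, and let $\mu,\gamma>0$. Set
$$\Xi=\{z\in\Omega:\langle(\mu F-\gamma S)z,y-z\rangle\ge0\ \ \forall y\in\Omega\}.$$

**THVI.** Find $x^*\in\Xi$ such that
$$\langle(\mu F-\gamma V)x^*,x-x^*\rangle\ge0,\quad\forall x\in\Xi.\tag{1.1}$$

Ceng and Wen [1] treated (1.1) by hybrid steepest descent [5], viscosity approximation [6] and the averaged mapping form of gradient projection [3, 4]; see also [2, 7–10]. For $\lambda_n\in(0,2/L)$, define $T_{\lambda_n}$ by
$$P_C(I-\lambda_n\nabla f)=\sigma_nI+(1-\sigma_n)T_{\lambda_n},\qquad\sigma_n=\frac{2-\lambda_nL}{4}.$$
With $Q_r$ the resolvent of $(\Theta,\varphi)$, their explicit scheme is the case $s_n=\sigma_n$ of
$$x_{n+1}=s_n\gamma\big(t_nVx_n+(1-t_n)Sx_n\big)+(I-s_n\mu F)T_{\lambda_n}Q_{r_n}x_n,\quad n\ge1.\tag{1.2}$$

Write $U=P_C(I-\frac2L\nabla f)$. Theorem 3.2 of [1] gives $x_n\to x^*$ under the following hypotheses. The sequence $\{x_n\}$ is bounded, $s_n,t_n\to0$, $\sum s_nt_n=\infty$ and $\inf r_n>0$. Moreover,
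$$\frac{r_n-r_{n-1}}{s_n^2t_n}\to0,\quad\frac{s_nt_n-s_{n-1}t_{n-1}}{s_n^2t_n}\to0,\quad\frac{s_n-s_{n-1}}{s_n^2s_{n-1}t_n}\to0,\quad\frac{\sqrt{s_n}}{t_n}\to0,\tag{1.3}$$
and, for some constant $k_0$,
$$d(x,\Omega)\le k_0\|x-Ux\|,\quad\forall x\in C.\tag{1.4}$$
Condition (1.4) forces $\Gamma\subset\mathrm{MEP}$, so that the equilibrium constraint is redundant. We use the weaker bound
$$d(x,\Omega)\le k_0\big(\|x-Ux\|+\|x-Q_1x\|\big),\quad\forall x\in C,\tag{1.5}$$
and we allow all parameters with
$$0<s_n\le\sigma_n\le\bar\sigma<\tfrac12,\qquad0<t_n<1,\qquad s_n\to0,\qquad t_n\to0.\tag{1.6}$$

Among these parameters, we determine exactly those for which (1.2) converges to $x^*$ on every admissible problem (Definition 2.1), from every starting point, whenever $\inf r_n>0$. The answer is given by conditions (C1)–(C3) of Section 3. They remain necessary if only problems in $\mathbf R^5$ satisfying (1.4) are considered.

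The main condition is (C3). Near the step size $2/L$, a gradient step acts almost as a reflection across $\Omega$. The resolvent can slowly rotate the reflected component and keep it in phase with the weights. Even if this oscillation tends to zero, it can cause a drift along $\Xi$ that defeats the top level of the hierarchy.

## 2. Preliminaries

As in [1], we assume the following.

**(A)** $\Theta(x,x)=0$ and $\Theta(x,y)+\Theta(y,x)\le0$ for $x,y\in C$. The functions $\Theta(x,\cdot)$ and $\varphi$ are convex and lower semicontinuous, and $\Theta(\cdot,y)$ is weakly upper semicontinuous.

**(B)** Either $C$ is bounded, or for each $x\in H$ and $r>0$ there is $y\in C$ such that $\Theta(z,y)+\varphi(y)-\varphi(z)+\frac1r\langle y-z,z-x\rangle<0$ for all $z\in C$ outside a bounded set.

**Lemma 2.1** (see [11]). *Under (A) and (B), for $x\in H$ and $r>0$ there is a unique $u=Q_rx\in C$ with*
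$$\Theta(u,y)+\varphi(y)-\varphi(u)+\tfrac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.$$
*The mapping $Q_r$ is firmly nonexpansive, and $\mathrm{Fix}(Q_r)=\mathrm{MEP}$ is closed and convex.*

Adding the defining inequalities for $u=Q_rx$ and $u'=Q_{r'}x'$ gives
$$\Big\langle\frac{x-u}{r}-\frac{x'-u'}{r'},u-u'\Big\rangle\ge0.\tag{2.1}$$
Taking $x'=u$ and $r'=1$, we obtain $\|u-Q_1u\|\le\|x-u\|/r$.

**Definition 2.1.** A problem as in Section 1 is *admissible* if (A), (B) and (1.5) hold, $\Xi\ne\emptyset$, and $\mu F-\gamma I$ is $\nu$-ism for some $\nu>0$.

For such a problem, $\mu F-\gamma S$ is inverse strongly monotone, so $\Xi$ is closed and convex. Also, $\mu F-\gamma V$ is strongly monotone and Lipschitzian. Thus (1.1) has a unique solution $x^*$.

**Remark 2.1.** In [1], $F$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, $\mu<2\eta/\kappa^2$, and
$$\gamma\le1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}\le\mu\eta.$$
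If $\gamma<\mu\eta$, then $\mu F-\gamma I$ is strongly monotone and Lipschitzian. If $\gamma=\mu\eta$, then $\kappa=\eta$ and $\mu F-\gamma I$ is constant. In both cases it is inverse strongly monotone.

The bound (1.5) is strictly weaker than (1.4). For example, take $C=[-1,1]^2$, $f=x_1^2/2$, $\Theta=0$ and $\varphi=x_2^2/2$.

Replacing $f$ by $f/L$ and $\lambda_n$ by $L\lambda_n$, we assume from now on that $L=1$. We write $X\lesssim Y$ if $X\le MY$ with a constant $M$ independent of the running indices. The value of $M$ may change from line to line.

**Lemma 2.2** (see [12]). *If $W:C\to C$ is nonexpansive, $u_j\rightharpoonup q$ and $u_j-Wu_j\to0$, then $Wq=q$.*

**Lemma 2.3.** *For $x\in C$ and $0<\lambda\le2$,*
$$\|x-Ux\|\le\tfrac2\lambda\|x-P_C(x-\lambda\nabla f(x))\|,\qquad\|x-Ux\|^2\le8\big(f(x)-\inf\nolimits_C f\big).$$

*Proof.* The quotient $\|x-P_C(x-\lambda\nabla f(x))\|/\lambda$ is nonincreasing in $\lambda$ [13, Lemma 2.2]. For $x^+=P_C(x-\nabla f(x))$, the descent lemma gives $f(x^+)\le f(x)-\frac12\|x-x^+\|^2$. Both claims follow. ■

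For $p\in\Gamma$ put
$$\ell(x)=\langle\nabla f(p),x-p\rangle,\qquad h=f-f(p)-\ell.$$
Both functions are nonnegative on $C$, and they do not depend on $p$. Indeed, adding the optimality conditions at $p,p'\in\Gamma$ gives $\nabla f(p)=\nabla f(p')$, and then $\ell(p')=0$.

**Lemma 2.4.** *Let $u\in C$, $p\in\Gamma$ and $\lambda=2-4\sigma$ with $0<\sigma\le\bar\sigma$. Put*
$$w=P_C(u-\lambda\nabla f(u)),\qquad m=\tfrac12(u+w),\qquad D=\|u-p\|^2-\|T_\lambda u-p\|^2.$$
*Then, with constants depending only on $\bar\sigma$,*
$$\ell(w)+\sigma\|u-w\|^2\lesssim D,\qquad h(m)\lesssim D+\sqrt D\,\|m-p\|.$$

*Proof.* Let $g=\nabla f(u)-\nabla f(p)$ and $\epsilon=\langle g,u-p\rangle-\|g\|^2\ge0$. The projection inequality gives
$$\begin{aligned}\|u-p\|^2-\|w-p\|^2&\ge2\lambda\langle\nabla f(u),w-p\rangle+\|u-w\|^2\\&=2\lambda\big(\ell(w)+\epsilon+\|u-g-m\|^2\big)+2\sigma\|u-w\|^2.\end{aligned}$$
The left side equals $(1-\sigma)D+\frac{\sigma}{1-\sigma}\|u-w\|^2$. Hence
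$$\ell(w)+\epsilon+\|u-g-m\|^2+\sigma\|u-w\|^2\lesssim D.\tag{2.2}$$

For $0<\theta<1$ write $\nabla h(p+\theta(u-p))=\theta g+e$. Inverse strong monotonicity, applied to this point and each of $p$ and $u$, yields
$$\theta\langle e,u-p-2g\rangle\ge\|e\|^2-\theta^2\epsilon,\qquad-(1-\theta)\langle e,u-p-2g\rangle\ge\|e\|^2-(1-\theta)^2\epsilon.$$
Thus $\|e\|^2\le\epsilon/4$ and $\langle e,u-p-2g\rangle\ge-\theta\epsilon$. Since $u-p=2(u-p-g)-(u-p-2g)$, we get
$$\langle e,u-p\rangle\le\sqrt\epsilon\,\|u-p-g\|+\theta\epsilon.$$
Integration in $\theta$ gives $h(u)\le\frac12\|g\|^2+\epsilon+\sqrt\epsilon\,\|u-p-g\|$. By the descent lemma,
$$h(m)\le h(u)+\langle g,m-u\rangle+\tfrac12\|m-u\|^2\le\epsilon+\sqrt\epsilon\,\|u-p-g\|+\tfrac12\|u-g-m\|^2.$$
Now use (2.2) and $\|u-p-g\|\le\|m-p\|+\|u-g-m\|$. ■

The last lemma replaces a real test sequence by a rotation in one direction.

**Lemma 2.5.** *Let $c_n\in\mathbf R$, $\psi_n\in[-1,1]$ and $\epsilon_n\in(0,1]$ for $1\le n\le N$, and put $\psi_0=\psi_1$. There are numbers $\theta_n$ with*
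$$\epsilon_n\le\theta_n\le9\epsilon_n+20|\psi_n-\psi_{n-1}|,\qquad\Big|\sum_nc_n\mathrm e^{-\mathrm i(\theta_1+\dots+\theta_n)}\Big|\ge\frac12\Big|\sum_nc_n\psi_n\Big|.$$

*Proof.* For real $x$ and $|\alpha|\le\frac12$, let $\Psi(x,\alpha)=x-2\arg(1+\alpha\mathrm e^{\mathrm ix})$. Then
$$\mathrm e^{\mathrm i\Psi}=\frac{\mathrm e^{\mathrm ix}+\alpha}{1+\alpha\mathrm e^{\mathrm ix}},\qquad\partial_x\Psi=\frac{1-\alpha^2}{|1+\alpha\mathrm e^{\mathrm ix}|^2}\in[\tfrac13,3],\qquad|\partial_\alpha\Psi|\le4.$$
By the mean value property, the mean of $\mathrm e^{\mathrm i\Psi}$ over $x\in[0,2\pi]$ is $\alpha$. Put
$$\phi_n(x)=\Psi\Big(x+\sum_{j=1}^n(3\epsilon_j+6|\psi_j-\psi_{j-1}|),\ \frac{\psi_n}2\Big).$$
The differences $\theta_n=\phi_n(x)-\phi_{n-1}(x)$ satisfy the required bounds for every $x$. The mean of $\sum c_n\mathrm e^{-\mathrm i\phi_n(x)}$ is $\frac12\sum c_n\psi_n$, so some $x$ gives the last inequality. ■

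## 3. Main Results

Assume (1.6). Our first condition is

**(C1)** $\sum_ns_nt_n=\infty$.

Under (C1), split the positive integers into consecutive *blocks* $J_k=\{n_k,\dots,n_{k+1}-1\}$, each as short as possible subject to $\sum_{J_k}\sigma_n\ge1$. Then $\sum_{J_k}\sigma_n\le\frac32$, and
$$\alpha_k:=\sum_{n\in J_k}s_nt_n\to0.$$
Likewise, split the block indices into consecutive *windows* $I_l$, each as short as possible subject to $\sum_{k\in I_l}\alpha_k\ge1$. Call a nonnegative sequence $\{e_k\}$ *negligible* if $\sum_{k\in I_l}e_k\to0$ as $l\to\infty$. For instance, this holds if $e_k=o(\alpha_k)$ or $\sum e_k<\infty$.

For a real sequence $\psi$, put
$$\|\psi\|_k^2=\max_{n\in J_k}\psi_n^2+\sum_{n-1,n\in J_k}(\psi_n-\psi_{n-1})^2,\qquad R_k(\psi)=\Big(\sum_{n\in J_k}(-1)^ns_n\psi_n-\|\psi\|_k^2\Big)^+.$$
Below, $J$ ranges over intervals of integers. The remaining conditions are

**(C2)** $\beta_k:=\max_{J\subset J_k}\big|\sum_{n\in J}(-1)^ns_n\big|\to0$;

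**(C3)** $\{R_k(\psi)\}$ is negligible for every real sequence $\psi_n\to0$.

We shall also use the numbers
$$G_k=\max\Big\{\sum_{n\in J_k}(-1)^ns_n\psi_n:\|\psi\|_k\le1\Big\}.$$

**Lemma 3.1.** *Under (C1) and (C3), $\{\sum_{J_k}s_n^2\}$ is negligible and $\sup_l\sum_{k\in I_l}G_k^2<\infty$.*

*Proof.* For $\psi_n=(-1)^ns_n/10$ we have $R_k(\psi)\ge\frac1{20}\sum_{J_k}s_n^2$. This proves the first claim.

There is $\delta>0$ such that, for all large $l$, $\sum_{I_l}R_k(\psi)\le1$ whenever $\sup|\psi_n|\le\delta$. Otherwise we could join counterexamples on distinct windows into a null sequence violating (C3). On $J_k$, take $\psi$ to be $\min\{\delta,G_k/2\}$ times a maximizer for $G_k$. This gives $\sum_{I_l}G_k\min\{\delta,G_k/2\}\le2$, which implies the second claim. ■

**Theorem 3.1.** *Assume (1.6) and (C1)–(C3). For every admissible problem, every $\{r_n\}$ with $\inf r_n>0$ and every $x_1\in H$, the sequence (1.2) converges in norm to the solution $x^*$ of (1.1).*

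*Proof.* After a translation, $x^*=0$. Write $P=P_\Omega$ and $d=d(\cdot,\Omega)$, and put
$$u_n=Q_{r_n}x_n,\quad w_n=P_C(u_n-\lambda_n\nabla f(u_n)),\quad y_n=T_{\lambda_n}u_n,\quad v_n=y_n-Py_n,$$
$$g_n=\mu Fy_n-\gamma Sx_n,\qquad g_n'=\mu Fy_n-\gamma Vx_n,\qquad z_n=(1-t_n)g_n+t_ng_n'.$$
Then $x_{n+1}=y_n-s_nz_n$.

For $p\in\Omega$ let $D_n(p)=\|x_n-p\|^2-\|y_n-p\|^2$. By (1.5), (2.1) and Lemma 2.3,
$$d(x_n)\lesssim\|x_n-u_n\|+\|u_n-w_n\|.$$
Also $\|w_n-y_n\|\le2\sigma_n\|u_n-w_n\|$. Lemma 2.4 therefore gives
$$\|x_n-u_n\|^2+\langle x_n-u_n,u_n-p\rangle+\ell(w_n)+\|w_n-y_n\|^2+\sigma_nd(x_n)^2\lesssim D_n(p),\tag{3.1}$$
and all terms on the left are nonnegative. In particular, $\|y_n\|\le\|x_n\|$ and $\|z_n\|\lesssim1+\|x_n\|$. Put
$$E_n=d(x_n)^2-d(y_n)^2\ge D_n(Px_n),$$
$$\varepsilon_n^2=E_{n-1}+E_n+E_{n+1}+s_{n-1}^2\|z_{n-1}\|^2+s_n^2\|z_n\|^2.$$

**Step 1.** *Each iteration is almost a reflection across $\Omega$:*
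$$\|v_{n-1}+v_n\|+\|2v_n-(u_{n+1}-u_n)\|\lesssim\varepsilon_n.\tag{3.2}$$

Let $p=Px_n$, $\bar m=(x_n+y_n)/2$ and $\delta=\|\bar m-p\|$. For $q\in\Omega$, the parallelogram law and $D_n(q)\ge0$ give
$$\|y_n-q\|^2\le\|\bar m-q\|^2+\tfrac14\|x_n-y_n\|^2\le\|x_n-q\|^2.$$
Using the first inequality with $q=P\bar m$ and the second with $q=p$, we find
$$\delta^2\le E_n+d(\bar m)^2.\tag{3.3}$$
Moreover, $\|Py_n-p\|^2\le\|y_n-p\|^2-d(y_n)^2\le E_n$, and so $\|Px_{n+1}-p\|\lesssim\varepsilon_n$.

By (3.1), for $j=n,n+1$ the points $w_{j-1},y_{j-1},x_j,u_j$ lie within $O(\varepsilon_n)$ of one another. Hence so do the four midpoints
$$\bar m,\qquad m=\tfrac12(u_n+w_n),\qquad m'=\tfrac12(w_{n-1}+w_n),\qquad\tfrac12(u_n+u_{n+1}).$$
We estimate both residuals in (1.5) at $m'\in C$.

First, (3.1) gives $\ell(m')\lesssim\varepsilon_n^2$, while Lemma 2.4 gives
$$h(m')\le h(m)+\|m-p\|\|m'-m\|+\tfrac12\|m'-m\|^2\lesssim\varepsilon_n^2+\varepsilon_n\delta.$$
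Thus $\|m'-Um'\|^2\lesssim\varepsilon_n^2+\varepsilon_n\delta$ by Lemma 2.3.

Second, let $q'=Q_1m'$, so that $\|q'-p\|\le\|m'-p\|\lesssim\delta+\varepsilon_n$. For $j=n,n+1$, (2.1) and (3.1) yield
$$\langle m'-q',u_j-q'\rangle\le\frac1{r_j}\langle x_j-u_j,(u_j-Px_j)+(Px_j-q')\rangle\lesssim\varepsilon_n^2+\varepsilon_n\delta.$$
Averaging over $j$ gives $\|m'-q'\|^2\lesssim\varepsilon_n\|m'-q'\|+\varepsilon_n^2+\varepsilon_n\delta$. Hence $\|m'-q'\|^2\lesssim\varepsilon_n^2+\varepsilon_n\delta$.

Now (1.5) and (3.3) imply $\delta^2\lesssim\varepsilon_n^2+\varepsilon_n\delta$, so $\delta\lesssim\varepsilon_n$. Therefore $(x_n-Px_n)+v_n$ and $2v_n-(y_n-x_n)$ are both $O(\varepsilon_n)$. Since $I-P$ is nonexpansive, (3.2) follows.

**Step 2.** *A Lyapunov inequality.*

Let $B=\mu F-\gamma I$, $a=(\mu F-\gamma S)0$ and $a'=(\mu F-\gamma V)0$. We have
$$g_n-a=(By_n-B0)+\gamma(y_n-Sx_n+S0),$$
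$$2\langle y_n-Sx_n+S0,y_n\rangle\ge\|y_n-Sx_n+S0\|^2-D_n(0).$$
Since $B$ is inverse strongly monotone, there is $c_0>0$ with
$$\langle g_n-a,y_n\rangle\ge c_0\|g_n-a\|^2-\gamma D_n(0).$$
Put $\gamma'=\gamma(1-\rho)$. Monotonicity of $B$ also gives
$$\langle g_n'-a',y_n\rangle\ge\gamma\big(\|y_n\|^2-\rho\|x_n\|^2\big)=\gamma'\|x_n\|^2-\gamma D_n(0).$$
Define
$$\pi_n=\|g_n-a\|^2+\langle a,Py_n\rangle+d(x_n)^2,\qquad q_n=2\langle a,v_n\rangle-2\langle a',y_n\rangle-\gamma'\|x_n\|^2.$$
All terms of $\pi_n$ are nonnegative because $0\in\Xi$. Expand $\|y_n-s_nz_n\|^2$ and use the last two estimates together with $s_nd(x_n)^2\lesssim D_n(0)$. For some $c_1>0$ and all large $n$, we get
$$\|x_{n+1}\|^2\le(1-\gamma's_nt_n)\|x_n\|^2-2c_1s_n\pi_n-2s_n\langle a,v_n\rangle+s_nt_nq_n+s_n^2\|z_n\|^2.\tag{3.4}$$

We claim that $\delta_n:=(q_n-c_1\pi_n/t_n)^+\to0$. Suppose that $\delta_n\ge\epsilon>0$ along a subsequence. Since $q_n\le M\|x_n\|-\gamma'\|x_n\|^2$, along this subsequence $x_n$ is bounded and $\pi_n\to0$. We may assume that $y_n\rightharpoonup\bar x$ along it. Then $\bar x\in\Omega$ and $\langle a,\bar x\rangle=0$.

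As $\|x_n-y_n\|\le2d(x_n)\to0$, we also have $(\mu F-\gamma S)y_n\to a$. Inverse strong monotonicity gives $(\mu F-\gamma S)\bar x=a$. It follows that $\bar x\in\Xi$, and so $\langle a',\bar x\rangle\ge0$. Hence $\limsup q_n\le0$ along the subsequence, a contradiction.

Put $\omega_n=s_n^2+s_nt_n(t_n+\delta_n)$. By Lemma 3.1, $e_k:=\sum_{J_k}\omega_n$ is negligible. From the inequalities
$$0\le d(y+z)^2-d(y)^2-2\langle y-Py,z\rangle\le\|z\|^2,$$
$$|\langle z_n-a,v_n\rangle|\lesssim\pi_n+t_n^2(1+\|x_n\|^2),$$
we obtain
$$\big|d(x_{n+1})^2-d(x_n)^2+E_n+2s_n\langle a,v_n\rangle\big|\lesssim s_n\pi_n+\omega_n(1+\|x_n\|^2).\tag{3.5}$$
Let $\Phi_n=\|x_n\|^2+\theta d(x_n)^2$ with a sufficiently small fixed $\theta\in(0,1]$. By (3.4) and (3.5), there is $c\in(0,\frac13]$ such that, for large $n$,
$$\Phi_{n+1}\le(1-cs_nt_n)\Phi_n-c(E_n+s_n\pi_n)-2(1+\theta)s_n\langle a,v_n\rangle+M\omega_n(1+\Phi_n).\tag{3.6}$$

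**Step 3.** *Block estimates and boundedness.*

Since $\|x_{n+1}\|\le\|x_n\|+Ms_n(1+\|x_n\|)$, we have $1+\Phi_n\lesssim1+\Phi_{n_k}$ on $J_k$. Put
$$\Delta_k=\sum_{J_k}(E_n+s_n\pi_n),\qquad Y_k=\max_{J\subset J_k}\Big|\sum_Js_n\langle a,v_n\rangle\Big|,\qquad\hat e_k=e_k(1+\Phi_{n_k}).$$
Iterate (3.6) over $J_k$, for large $k$. The weights $\prod_{n<j<n_{k+1}}(1-cs_jt_j)$ increase with $n$ and lie in $[\frac12,1]$. Summation by parts therefore gives
$$\Phi_{n_{k+1}}\le\exp(-c\alpha_k)\Phi_{n_k}-\tfrac c2\Delta_k+4Y_k+M\hat e_k.\tag{3.7}$$

By (3.1), $\min_{J_k}d(x_n)^2\le\sum_{J_k}\sigma_nd(x_n)^2\lesssim\Delta_k$. Summing (3.5) over subintervals of $J_k$, we deduce
$$\max_{J_k}\|v_n\|^2\le\max_{J_k}d(x_n)^2\lesssim\Delta_k+Y_k+\hat e_k.$$
The same bound holds for $\sum_{n-1,n\in J_k}\|v_{n-1}+v_n\|^2$. Indeed, the last term is bounded by the preceding maximum, and all other terms by (3.2).

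Let $\psi_n=\pm(-1)^n\langle a,v_n\rangle$ on an interval attaining $Y_k$, and let $\psi_n=0$ elsewhere in $J_k$. For a suitable sign,
$$Y_k=\sum_{J_k}(-1)^ns_n\psi_n,\qquad\|\psi\|_k^2\lesssim\Delta_k+Y_k+\hat e_k.\tag{3.8}$$
Since $Y_k\le G_k\|\psi\|_k$, Young's inequality gives $4Y_k\le\frac c4\Delta_k+M(G_k^2+\hat e_k)$. Hence
$$\Phi_{n_{k+1}}+\tfrac c4\Delta_k\le\exp(-c\alpha_k+Me_k)\Phi_{n_k}+M(e_k+G_k^2).$$
Over any sufficiently late window, the product of the exponential factors is at most $\exp(-c/2)$, and all partial products are at most $2$. The additive terms have bounded sums over windows by Lemma 3.1. Thus $\{\Phi_{n_k}\}$, $\{x_n\}$ and $\{\Delta_k\}$ are bounded.

**Step 4.** $Y_k\to0$.

Let $W=Q_1U$, a nonexpansive self-mapping of $C$. Boundedness gives $\|x_{n+1}-Uu_n\|\lesssim\sigma_n$, and hence $\|u_{n+1}-Wu_n\|\lesssim\varepsilon_n+\sigma_n$. By (3.2), $\|u_{n+2}-u_n\|\lesssim\varepsilon_n+\varepsilon_{n+1}$. Step 3 now yields
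$$\sum_{n=n_k}^{n_{k+1}}\big(\sigma_n+\varepsilon_n^2+\|u_n-W^2u_n\|^2\big)\le M.\tag{3.9}$$

Suppose $W^2q=q$. Neither $U$ nor $Q_1$ increases norms, so the norm is constant along $q,Uq,Wq,UWq,W^2q$. Since $Q_1$ is firmly nonexpansive, it follows that $q,Uq\in\mathrm{MEP}$ and $U^2q=q$. Every $Q_{r_n}$ thus fixes $q$ and $Uq$, and
$$\|u_{n+2}-q\|\le\|u_n-q\|+M(\sigma_n+\sigma_{n+1}).\tag{3.10}$$

Fix $\epsilon>0$. We claim that, uniformly in $k$, there is a bound $K$ on the number of pairs in any chain
$$n_k\le i_1<i_2\le i_3<i_4\le\dots\le n_{k+1}$$
of indices of equal parity with $|\langle a,u_{i_{2j}}-u_{i_{2j-1}}\rangle|\ge\epsilon$ for all $j$.

Otherwise, for each $N$ take a chain of $N^2$ pairs and split it into $N$ consecutive chains of $N$ pairs. Over the span of one of them, the sum in (3.9) is $O(1/N)$. Relabel its indices as $i_1,\dots,i_{2N}$. Along a diagonal subsequence of $N$ we have, for every $j$,
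$$u_{i_j}\rightharpoonup p_j,\qquad\|u_{i_j}-p_j\|^2\to b_j.$$
Lemma 2.2 gives $W^2p_j=p_j$. Applying (3.10) with $q=p_j$ and passing to the limit, we get
$$b_{j+1}+\|p_{j+1}-p_j\|^2\le b_j.$$
Hence $p_{j+1}-p_j\to0$. This contradicts $|\langle a,p_{2j}-p_{2j-1}\rangle|\ge\epsilon$ and proves the claim.

Let $\chi_n=(-1)^n\langle a,u_{n+1}-u_n\rangle$. This is the value of $\langle a,u_j\rangle$ at the odd member of $\{n,n+1\}$ minus its value at the even member. Partition $J_k$ by starting a new interval whenever $\chi_n$ differs by more than $2\epsilon$ from its value at the start of the current one. By the claim, there are at most $2K+1$ intervals. Using (3.2), we obtain
$$2Y_k\le(2K+1)\beta_k\sup_n|\chi_n|+3\epsilon+M\sum_{J_k}s_n\varepsilon_n.$$
The last sum tends to zero by (3.9) and the Cauchy–Schwarz inequality. By (C2), and since $\epsilon$ is arbitrary, $Y_k\to0$.

**Step 5.** $x_n\to0$.

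Redefine $\psi$ to be zero on the blocks where $4Y_k\le\frac c2\Delta_k$. On the other blocks, (3.8) gives $\|\psi\|_k^2\le M_1(Y_k+e_k)$ with a fixed $M_1$. By Step 4, $\psi$ is now a null sequence. On these other blocks we also have
$$R_k\Big(\frac{\psi}{2M_1}\Big)\ge\frac{Y_k}{2M_1}-\frac{Y_k+e_k}{4M_1}=\frac{Y_k-e_k}{4M_1}.$$
Thus (3.7) implies, for all large $k$,
$$\Phi_{n_{k+1}}\le\exp(-c\alpha_k)\Phi_{n_k}+M\Big(e_k+R_k\Big(\frac{\psi}{2M_1}\Big)\Big).$$
The additive term is negligible by (C3), and every window contracts by a factor at most $\exp(-c)$. Hence $\Phi_{n_k}\to0$. Finally, (3.6) gives $\Phi_n\le\Phi_{n_k}+4Y_k+Me_k$ on $J_k$, so $\Phi_n\to0$. ■

We turn to the converse. The problems used to prove it satisfy all the assumptions that [1, Theorem 3.2] makes on the problem data.

**Theorem 3.2.** *Assume (1.6). Suppose that (1.2) converges to $x^*$ for every admissible problem in $\mathbf R^5$ satisfying (1.4), every sequence $r_n\ge1$ and every starting point. Then (C1)–(C3) hold.*

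*Proof.* We discard the auxiliary notation of the previous proof.

**Step 1.** *The test problems.*

Write points of $H=\mathbf R\times\mathbf C^2$ as $x=(\xi,z)$, with $z=(\zeta,\omega)$. Let $C$ be the closed unit ball, and put
$$f(x)=\tfrac12|\zeta|^2+\varrho-(2+\xi),\qquad\varrho=\sqrt{(2+\xi)^2+|\omega|^2}\in[1,3].$$
The gradient of $\varrho$ with respect to $(\xi,\omega)$ is the projection of $(2+\xi,\omega)$ onto a unit ball. Hence $\nabla f$ is $1$-ism. Since $\nabla f(0)=0$, the mapping $I-\lambda\nabla f$ sends $C$ into $C$ for $0<\lambda\le2$. Also,
$$\Gamma=[-1,1]\times\{0\},\qquad\|x-Ux\|=2\|\nabla f(x)\|\ge\tfrac23|z|.$$

Let $N:\mathbf C^2\to\mathbf C^2$ be continuous and monotone with $N0=0$, and let $b\in\mathbf C^2$ with $|b|\le1$. Take
$$\Theta(x,\tilde x)=\langle Nz,\tilde z-z\rangle,\quad\varphi=0,\quad\mu=2,\quad F=\tfrac12I,\quad\gamma=1,\quad V=0,\quad Sx=x+(0,b).$$
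This problem is admissible and satisfies (1.4), with $\Xi=\Omega=\Gamma$ and $x^*=0$.

By hypothesis, every run with $r_n\ge1$ tends to $0$, so eventually $x_n\in C$. For such $n$,
$$Q_{r_n}x_n=(\xi_n,z_n'),\qquad z_n'=(\zeta_n',\omega_n')=(I+r_nN)^{-1}z_n,\qquad|z_n'|\le|z_n|.$$
Put $\kappa_n=\lambda_n/(1-\sigma_n)\in[2-4\sigma_n,2]$, and let $\varrho_n$ be the value of $\varrho$ at $Q_{r_n}x_n$. Since $1-(2+\xi_n)/\varrho_n\ge|\omega_n'|^2/18$, the scheme gives, for a fixed $c>0$,
$$\xi_{n+1}\ge(1-s_nt_n)\xi_n+c|\omega_n'|^2,\tag{3.11}$$
$$z_{n+1}=s_n(1-t_n)(z_n+b)+(1-s_n)\big((1-\kappa_n)\zeta_n',\ (1-\kappa_n/\varrho_n)\omega_n'\big).\tag{3.12}$$
In particular,
$$|z_{n+1}|\le|z_n'|+2s_n.\tag{3.13}$$

**Step 2.** *(C1) and (C2) hold, and $\{\sum_{J_k}s_n^2\}$ is negligible.*

For $N=0$, $b=0$ and $x_1=(1,0)$, we have $x_{n+1}=(1-s_nt_n)x_n$. This forces (C1). Summing (3.11) over a window now shows that $\{\sum_{J_k}|\omega_n'|^2\}$ is negligible in every run.

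For $N=0$ and $b=(0,1)$, (3.12) gives $s_n(1-t_n)\le|\omega_n|+|\omega_{n+1}|$. Hence $\{\sum_{J_k}s_n^2\}$ is negligible.

For $N=0$ and $b=(1,0)$, it gives
$$\zeta_{n+1}+\zeta_n=s_n+O(s_nt_n+\sigma_n|\zeta_n|).$$
Multiplying by $(-1)^n$ and summing over $J\subset J_k$ proves (C2).

**Step 3.** *Construction of a resonant problem.*

Suppose that (C3) fails. Then there are a null sequence $\psi$ and $\epsilon_0>0$ such that $\sum_{I_l}R_k(\psi)\ge\epsilon_0$ for infinitely many windows.

We select a sequence of nonadjacent such windows, omitting the first window. Let $\mathcal T_j$ be the set of times $n$ belonging to the $j$th selected window. Let $\delta_j$ be the maximum of $|\psi_n|+10s_n$ over $\mathcal T_j$ and the preceding time, and let $\epsilon_j=\frac14\min_{\mathcal T_j}s_n$. By selecting sparsely, we arrange that $\delta_1\le1$ and $\delta_{j+1}\le\epsilon_j$. In particular, $\epsilon_{j+1}\le\epsilon_j/40$.

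The linear map $A(\zeta,\omega)=-\frac{\mathrm i}{\sqrt2}(\zeta+\omega,\zeta-\omega)$ satisfies $A^*=-A$ and $A^2=-I$. For $\epsilon>0$, define $N_\epsilon z=0$ if $|z|\le\epsilon$, and otherwise
$$N_\epsilon z=\frac{m(\epsilon z+mAz)}{|z|^2},\qquad m=\sqrt{|z|^2-\epsilon^2}.$$
For $|z|>\epsilon$ we have $|N_\epsilon z|=m$ and $z+AN_\epsilon z=\epsilon N_\epsilon z/m$. Hence $z\in(-A+\epsilon\,\partial|\cdot|)(N_\epsilon z)$ for every $z$. It follows that the continuous map $N_\epsilon$ is monotone and that $|N_\epsilon z-Az|\le\epsilon$.

Take $b=(1,0)$ and
$$N=\sqrt2\sum_{j\ge1}c_jN_{\epsilon_j},\qquad c_j=\epsilon_1\cdots\epsilon_j.$$
On $\{|z|\le\delta_j\}$ the terms with index less than $j$ vanish, and $\sum_{i>j}c_i\le c_j\epsilon_j$. Therefore
$$|c_j^{-1}Nz-\sqrt2Az|\le s_n\qquad(|z|\le\delta_j,\ n\in\mathcal T_j).\tag{3.14}$$
Moreover, $\langle Nz,z\rangle>0$ for $z\ne0$. Hence $(I+rN)^{-1}z\to0$ as $r\to\infty$, uniformly for $|z|\le1$.

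On each block $J_k\subset\mathcal T_j$, put $m_k=\max_{J_k}|\psi_n|\le\delta_j$. Apply Lemma 2.5 to the coefficients $(-1)^ns_n$ and the sequence $\psi_n/m_k$, read as $0$ if $m_k=0$. Use the lower bound $1$ at the two ends of the block and $\sqrt{\sigma_n}$ elsewhere. We obtain angles $\theta_n\in[\sqrt{\sigma_n},49]$ such that, with $\phi_n=\theta_{n_k}+\dots+\theta_n$,
$$m_k^2\sum_{J_k}\theta_n^2\lesssim\|\psi\|_k^2,\qquad\sum_{J_k}(-1)^ns_n\psi_n\le2m_k\Big|\sum_{J_k}(-1)^ns_n\mathrm e^{-\mathrm i\phi_n}\Big|.\tag{3.15}$$

Starting from $x_1=0$, define $r_n$ along the run as follows.

- For $n\in\mathcal T_j$, put $r_n=\hat\theta_n/c_j$. Here $\hat\theta_n=\theta_n$ if $|z_n|\le\delta_j/2$. Otherwise $\hat\theta_n=1$, and we call $n$ *exceptional*.
- At the time preceding $\mathcal T_j$, choose $r_n\ge1$ so large that $|(I+r_nN)^{-1}z|\le s_n$ for $|z|\le1$.
- At all other times, put $r_n=1$.

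Then $r_n\ge1$ for all $n$, so $x_n\to0$ by hypothesis.

**Step 4.** *The contradiction.*

Let $j$ be large. We first check that $|z_n|\le\delta_j$ on $\mathcal T_j$. By (3.13), this holds at the first time of $\mathcal T_j$ and after each nonexceptional step. At an exceptional step with $|z_n|\le\delta_j$, (3.14) gives $\sqrt3|z_n'|\le\delta_j+s_n$. As $s_n\le\delta_j/10$, (3.13) again gives $|z_{n+1}|\le\delta_j$.

Thus (3.14) applies throughout $\mathcal T_j$, and the resolvent equation reads
$$\begin{aligned}\zeta_n&=(1-\mathrm i\hat\theta_n)\zeta_n'-\mathrm i\hat\theta_n\omega_n'+O(\hat\theta_ns_n),\\ \omega_n&=(1+\mathrm i\hat\theta_n)\omega_n'-\mathrm i\hat\theta_n\zeta_n'+O(\hat\theta_ns_n).\end{aligned}\tag{3.16}$$
Put $\nu_n=|\omega_n|+|\omega_n'|+s_n$ and $B_k^2=\sum_{J_k}\nu_n^2$. By (3.12), $|\omega_n|\le|\omega_{n-1}'|+s_{n-1}$. Step 2 therefore shows that $\{B_k^2\}$ is negligible.

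The second line of (3.16) gives $\hat\theta_n|\zeta_n'|\lesssim\nu_n$. The first line then gives
$$\hat\theta_n|z_n|\lesssim\nu_n,\qquad\zeta_n'=\mathrm e^{\mathrm i\hat\theta_n}\zeta_n+O(\hat\theta_n\nu_n).$$
By (3.12), $\zeta_{n+1}=-\zeta_n'+s_n(1-t_n)+O(\sigma_n|z_n|)$, and here $\sigma_n\le\hat\theta_n^2$. At an exceptional time, $\delta_j/2<|z_n|\lesssim\nu_n$. Thus the errors at such a time, including that of replacing $\hat\theta_n$ by $\theta_n$, are $O(\nu_n^2/\delta_j)$. For every $n\in\mathcal T_j$ we conclude that
$$\zeta_{n+1}+\mathrm e^{\mathrm i\theta_n}\zeta_n=s_n+O\big(s_nt_n+\theta_n\nu_n+\nu_n^2/\delta_j\big).$$

Multiply by $(-1)^n\mathrm e^{-\mathrm i\phi_n}$ and sum over a block $J_k\subset\mathcal T_j$. The left side telescopes. Its boundary terms are $O(B_k)$, by (3.13) and because $\hat\theta_n\ge1$ at both ends of the block. Using (3.15) and $m_k\le\delta_j$, we get
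$$\sum_{J_k}(-1)^ns_n\psi_n\lesssim\|\psi\|_k(B_k+\alpha_k)+B_k^2.$$
Hence $R_k(\psi)\lesssim B_k^2+\alpha_k^2$ on all late selected windows. The right side is negligible, contrary to the choice of these windows. ■

The next corollary shows that Theorem 3.1 contains [1, Theorem 3.2], since its hypotheses on $s_n$ follow from (1.3).

**Corollary 3.1.** *Assume (1.6), (C1) and $s_n/t_n\to0$. Suppose that either $\sum|s_n-s_{n-1}|<\infty$ or $s_n-s_{n-1}=o(\sqrt{s_n\sigma_nt_n})$. Then the conclusion of Theorem 3.1 holds.*

*Proof.* Up to two boundary terms, $2\sum_{J_k}(-1)^ns_n\psi_n$ equals $\sum_{n-1,n\in J_k}(-1)^n(s_n\psi_n-s_{n-1}\psi_{n-1})$. Hence
$$G_k^2\lesssim\sum_{J_k}s_n^2+\Big(\sum_{n-1,n\in J_k}|s_n-s_{n-1}|\Big)^2.\tag{3.17}$$
The first term is $o(\alpha_k)$. The second is summable in the first case, and is $o(\alpha_k)$ in the second case by the Cauchy–Schwarz inequality. So $\{G_k^2\}$ is negligible. Since $\beta_k\le\sqrt3G_k$ and $R_k(\psi)\le G_k^2/4$, conditions (C2) and (C3) follow. ■

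The criterion can also be evaluated for oscillating weights.

**Corollary 3.2.** *Let $a,b>0$, $p\ge0$, $0<q<1$, and*
$$s_n=\sigma_n=\frac1{4n^a}\Big(1+\frac{(-1)^n\cos(n^{1-q})}{2n^p}\Big),\qquad t_n=\frac1{2n^b}.$$
*The conclusion of Theorem 3.1 holds if and only if*
$$a+b\le1\qquad\text{and}\qquad b<\min\{a,\ 2p+(a-2q)^+\}.$$

*Proof.* Condition (C1) means $a+b\le1$, which we assume. Put $g=(a-2q)^+$. Then $n\asymp n_k$ on $J_k$, $|J_k|\asymp n_k^a$ and $\alpha_k\asymp n_k^{-b}$.

The Kusmin–Landau inequality [16, Theorem 2.1] states that a sum $\sum\mathrm e^{2\pi\mathrm i\phi(n)}$ over an interval is $O(1/\lambda)$ if $\phi'$ is monotone there and stays at distance at least $\lambda$ from the integers. Consequently, the sums over $n\le N$ of $\cos(n^{1-q})$ and of $\cos(2n^{1-q})$ are $O(N^q)$, and those of $(-1)^n\cos(n^{1-q})$ are bounded.

As in (3.17), the part $\frac14n^{-a}$ of $s_n$ contributes $O(n_k^{-a/2})$ to $G_k$. The other part contributes $O(n_k^{-p})$ by the triangle inequality, and also $O(n_k^{q-a-p}|J_k|^{1/2})$ by summation by parts. Thus
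$$G_k^2\lesssim n_k^{-a}+n_k^{-2p-g}.$$
If $b<\min\{a,2p+g\}$, this is $o(\alpha_k)$, and (C2) and (C3) follow.

If $b\ge a$, then (C3) fails by Lemma 3.1. If $b\ge2p+g$, take $\psi_n=\epsilon n^{-(b+g)/2}\cos(n^{1-q})$. Then $\|\psi\|_k^2\lesssim\epsilon^2\alpha_k$, while
$$\sum_{n\le N}(-1)^ns_n\psi_n\ge\frac\epsilon8\sum_{n\le N}\frac{\cos^2(n^{1-q})}{n^{a+b}}-O(1)=\Big(\frac\epsilon{16}+o(1)\Big)\sum_{n\le N}n^{-a-b}.$$
For small $\epsilon>0$, the sum of $R_k(\psi)$ over the first $l$ windows therefore grows at least linearly in $l$. So (C3) fails. Theorems 3.1 and 3.2 complete the proof. ■

**Remark 3.1.** Take $(a,b,p,q)=(\frac12,\frac15,\frac1{10},\frac14)$. Then $s_{n+1}/s_n\to1$, $\sqrt{s_n}/t_n\to0$ and $\sum s_nt_n=\infty$. The series $\sum(-1)^ns_n$ converges, and its tails are even $o(t_n)$. Nevertheless, (1.2) fails to converge to $x^*$ for some problem in $\mathbf R^5$ satisfying (1.4) and some sequence $r_n\ge1$. Thus these balance and size conditions cannot replace (C3).

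For the pure powers $s_n=\sigma_n=\frac14n^{-a}$ and $t_n=\frac12n^{-b}$, the exact range is $b<a$, $a+b\le1$. Condition (1.3) requires $2b<a$ and $2a+b<1$.

## 4. Concluding Remarks

Theorems 3.1 and 3.2 replace the sufficient conditions of Ceng and Wen [1, Theorem 3.2], the closest earlier result, by a characterization. They also remove the boundedness hypothesis and the regularity of $\{r_n\}$ and $\{t_n\}$, and they allow an active equilibrium constraint.

The related results in [2, 3, 7–9] give sufficient conditions that control differences of consecutive parameters. So does the trilevel convergence theorem of Shafiei, Kungurtsev and Marecek [10, Theorem 19], which also assumes bounded linear regularity. The recent method of Boţ, Chenchene, Csetnek and Hulett [18] treats two general monotone levels with power-type regularization, and gives residual rates and weak convergence of averages. Suzuki [19] showed that vanishing, nonsummable weights do not suffice for Halpern's iteration with a general nonexpansive mapping. We know of no published necessary and sufficient condition for a three-level scheme at the critical step size.

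Several ingredients have earlier sources. Condition (C2) has the form of the Kushner–Clark condition in stochastic approximation [14]. Step 4 of the proof of Theorem 3.1 adapts Opial's argument [15]. Absorbing the upper-level force into lower-level dissipation follows the approach of Attouch and Czarnecki [17]. The contributions of this paper are the nonresonance condition (C3), its use together with the reflection estimate (3.2), and the resonant construction in Theorem 3.2.

The results have two limitations. They require a linear error bound and use the gradient structure of the lowest level, so they do not contain theorems for Hölder error bounds or for arbitrary nonexpansive mappings. Also, (C3) is proved necessary for convergence under all resolvent parameters bounded away from zero. We do not claim that it is necessary for one prescribed sequence $\{r_n\}$.

## References

1. L. C. Ceng and C. F. Wen, Hybrid steepest-descent methods for triple hierarchical variational inequalities, *Taiwanese J. Math.*, **17** (2013), 1441-1472.
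2. L. C. Ceng, Q. H. Ansari and J. C. Yao, Iterative methods for triple hierarchical variational inequalities in Hilbert spaces, *J. Optim. Theory Appl.*, **151** (2011), 489-512.
3. L. C. Ceng, Q. H. Ansari and J. C. Yao, Some iterative methods for finding fixed points and for solving constrained convex minimization problems, *Nonlinear Anal.*, **74** (2011), 5286-5302.
4. H. K. Xu, Averaged mappings and the gradient-projection algorithm, *J. Optim. Theory Appl.*, **150** (2011), 360-378.
5. I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, North-Holland, 2001, 473-504.
6. A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.*, **241** (2000), 46-55.
7. H. K. Xu, Viscosity method for hierarchical fixed point approach to variational inequalities, *Taiwanese J. Math.*, **14** (2010), 463-478.
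8. G. Marino and H. K. Xu, Explicit hierarchical fixed point approach to variational inequalities, *J. Optim. Theory Appl.*, **149** (2011), 61-78.
9. M. Tian and L. Liu, Iterative algorithms based on the viscosity approximation method for equilibrium and constrained convex minimization problem, *Fixed Point Theory Appl.*, **2012** (2012), Article 201.
10. A. Shafiei, V. Kungurtsev and J. Marecek, Trilevel and multilevel optimization using monotone operator theory, arXiv:2105.09407 (corrected version).
11. J. W. Peng and J. C. Yao, A new hybrid-extragradient method for generalized mixed equilibrium problems, fixed point problems and variational inequality problems, *Taiwanese J. Math.*, **12** (2008), 1401-1432.
12. K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, 1990.
13. P. H. Calamai and J. J. Moré, Projected gradient methods for linearly constrained problems, *Math. Programming*, **39** (1987), 93-116.
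14. H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, 1978.
15. Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.*, **73** (1967), 591-597.
16. S. W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums*, Cambridge University Press, 1991.
17. H. Attouch and M.-O. Czarnecki, Asymptotic behavior of coupled dynamical systems with multiscale aspects, *J. Differential Equations*, **248** (2010), 1315-1344.
18. R. I. Boţ, E. Chenchene, E. R. Csetnek and D. A. Hulett, Fast diagonal methods for hierarchical variational inequalities, arXiv:2612.45819.
19. T. Suzuki, Reich's problem concerning Halpern's convergence, *Arch. Math.*, **92** (2009), 602-613.
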